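\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Column-Row Sampling Is Optimal for Backpropagation\\ through Gaussian Layers under a Per-Layer Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Column-row sampling (CRS) shortens backpropagation by using only $k$ of the $n$ columns of each weight matrix. We determine the best possible accuracy of an entire backward pass on one example, among all algorithms that read at most $k$ columns per layer, including adaptive and non-linear ones. For independent Gaussian layers, at every width and depth, a fixed-size form of the Bernoulli-CRS rule of Adelman et al.\ has the least expected variance among unbiased algorithms, and top-$k$ selection has the least mean square error among all algorithms. With a rank-one correction, the first result holds for non-linear networks at Gaussian initialization, even when the forward pass is known. In Gaussian linear networks, the optimal unbiased second moment grows relative to the exact gradient by an explicit factor per layer, which is at least $1+\frac{2\pi}{3}(1-k/n)^3$. Keeping it bounded at depth $L$ therefore allows skipping only an $O(L^{-1/3})$ fraction of the columns. For a constant output gradient and large width, we show that the same factor is optimal for any centered i.i.d.\ weights with a finite fourth moment, including random signs.
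\end{abstract}

\section{Introduction}

Sampling is among the simplest ways to reduce the cost of backpropagation. Column-row sampling \cite{dkm} replaces a product $Wy=\sum_i y_iW^{(i)}$ by a weighted sum of $k$ of its $n$ terms. Adelman, Levy, Hakimi and Silberstein \cite{alhs} applied it throughout a network and analyzed two rules. \emph{Bernoulli-CRS} is unbiased, and its probabilities minimize the error of one product among independent sampling rules \cite[Theorem 3]{alhs}. \emph{Top-$k$ selection} is biased, and it minimizes the mean square error of one product under independence assumptions \cite[Theorem 2]{alhs}. They also proved that an unbiased sampled backward pass has bounded second moments, from which the usual guarantees for SGD follow \cite[Theorem 1]{alhs}. That argument loses a constant factor at each layer.

This paper asks two questions. Can a better algorithm improve on these rules over a whole backward pass? And how much of the loss per layer is unavoidable?

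A backward pass offers freedom that one product does not. An algorithm can correlate its choices across layers, inspect a later layer before sampling an earlier one, or return to a layer after seeing others. It need not be unbiased at intermediate layers, and its output need not be linear in the columns that it reads. We show that for Gaussian weights none of this helps.

Our contributions are as follows:
\begin{itemize}
\item For Gaussian layers, fixed-size Bernoulli-CRS minimizes the expectation of every nonnegative convex function of the estimate, among all unbiased algorithms with the same per-layer budgets (Theorem~\ref{thm:bern}). The result is exact at every width and depth.
\item In the same model, top-$k$ selection minimizes the mean square error among all algorithms (Theorem~\ref{thm:topk}).
\item We compute the optimal growth of the second moment in Gaussian linear networks. Reading half of the columns costs a factor of more than $1.31$ for each layer after the first (Corollary~\ref{cor:depth}).
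\item For a constant output gradient and large width, the same factor is optimal for all centered i.i.d.\ weights with a finite fourth moment (Theorem~\ref{thm:univ}). This covers bounded weights, so the exponential dependence on depth in \cite[Theorem 1]{alhs} cannot be removed by any scheme in our model.
\item We identify the optimal unbiased algorithm for non-linear networks at Gaussian initialization, given the exact forward pass. For ReLU networks with a linear loss we again obtain an exponential lower bound (Theorem~\ref{thm:net}).
\end{itemize}

The optimality statements average over the weights. They concern one backward pass on one example, with a hard cap on the number of columns read in each layer. They are not lower bounds on the number of SGD iterations.

\section{Related work}

\subsection{Sampling one product}
Optimal unbiased sparsification of one vector has been derived for particle filters \cite{fc} and for gradient compression \cite{wangni,atomo}. Barnes et al.\ \cite{barnes} prove that the fixed-size rule used below is optimal for broad classes of convex divergences. Top-$k$ backpropagation appears in \cite{meprop}. We claim no novelty for either rule. The closest classical lower bound is that of Godambe and Joshi \cite{gj}, which bounds the model-averaged variance of any design-unbiased estimator of one sum under a non-adaptive design.

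\subsection{Sampling many products}
Repeated sparsification is used in numerical linear algebra \cite{lw} and in quantum circuit simulation \cite{rudolph}. Oktay et al.\ \cite{oktay} observe that sampling every Jacobian of a network makes the variance explode. Bakong et al.\ \cite{bakong} derive a variance recursion for sampled backpropagation and find optimal sketches for one layer. They point out that this optimality is local and ignores the later layers.

Liu \cite{liu} finds the optimal mean-square growth rate when a known matrix is repeatedly replaced by independent unbiased rank-$r$ samples, whose law does not depend on the current vector. He also shows that a law with optimal one-step error can be unstable under iteration when another law is stable. Optimality for one product therefore does not settle the question for many. To our knowledge, no earlier result gives the exact optimum over many layers against adaptive, non-linear estimators.

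Our proof borrows the idea of locally consistent distributions from the Sherali--Adams hierarchy \cite{sa}, and it uses the Hoeffding decomposition \cite{hoeffding}.

\subsection{Bernoulli-CRS and top-$k$ selection}
Write $|y|$ for the Euclidean norm, and $y_S$ for $y$ with the entries outside $S$ set to zero. For $y\in\R^n$ and $1\le k\le n$, define
\begin{equation}
T_k(y)=\max_{|S|\le k}|y_S|,\qquad
N_k(y)^2=\min\Big\{\sum_i \frac{y_i^2}{p_i}:\ p\in[0,1]^n,\ \sum_ip_i\le k\Big\},
\end{equation}
where $0/0=0$. The function $N_k$ is the $k$-support norm \cite{afs}. Top-$k$ selection keeps a set $S$ that attains $T_k(y)$, without scaling.

If $y$ has more than $k$ nonzero entries, let $\lambda>0$ solve $\sum_i\min(1,|y_i|/\lambda)=k$. Otherwise let $\lambda=0$. Put
\begin{equation}\label{eq:u}
u_i=\operatorname{sign}(y_i)\max(|y_i|,\lambda),\qquad p_i=y_i/u_i,
\end{equation}
with $u_i=p_i=0$ when $y_i=0$. Draw a set $I$ of size $\sum_ip_i\le k$ with $\Pr(i\in I)=p_i$, for instance by systematic sampling \cite{madow}, and return $\tilde y=u_I$. Then $\E\tilde y=y$. We call this \emph{fixed-size Bernoulli-CRS}.

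The rule in \cite{alhs} differs in two ways. It uses independent coins, so its sample size is $k$ only on average, and it weights $|y_i|$ by the norm of the corresponding column. The first difference does not change the second moment in Corollary~\ref{cor:depth}. The second disappears for the sign matrices of Section~\ref{sec:univ}.

\begin{lemma}\label{lem:norm}
$N_k$ is a norm, and $|y|\le N_k(y)\le\sqrt{n/k}\,|y|$. Moreover,
\begin{align}
N_k(y)^2&=\langle u,y\rangle=k\lambda^2+\sum_i(y_i^2-\lambda^2)_+ \label{eq:N1}\\
&=|y|^2+\max_{t\ge0}\Big\{(n-k)t^2-\sum_i(t-|y_i|)_+^2\Big\},\label{eq:N2}
\end{align}
and the maximum is attained at $t=\lambda\le\|y\|_1/k$. Finally, $T_k(u)\le N_k(y)$, and $|\tilde y|=N_k(y)$ almost surely.
\end{lemma}

All proofs are in the appendix.

\section{Backpropagation with a Column Budget}\label{sec:model}

We model the backward pass as the product
\begin{equation}
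g=J_LJ_{L-1}\cdots J_1v,\qquad J_l=M_l+C_lX_l .
\end{equation}
The output gradient $v\in\R^n$ and the $n\times n$ matrices $M_l,C_l$ are known. The matrices $X_l$ are unknown. All of their $nL$ columns are independent, with mean zero and finite second moments. We speak of \emph{Gaussian layers} when the entries of $X_l$ are i.i.d.\ $\mathcal N(0,1)$. A linear network has $M_l=0$ and $C_l=n^{-1/2}I$. Section~\ref{sec:net} shows that a non-linear network, conditioned on its forward pass, also has this form.

Fix budgets $1\le k_l\le n$. An \emph{algorithm} has an independent random seed $\omega$ and reads columns of the matrices $X_l$ one at a time, in any order. Each choice may depend on everything seen so far. It never reads more than $k_l$ columns of $X_l$. Its output $\hat g$ is any measurable function of its \emph{transcript}, which consists of $\omega$ and the indices and values of the columns read. Computation is unrestricted. The algorithm is \emph{unbiased} if
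\begin{equation}
\E|\hat g|<\infty\quad\text{and}\quad \E[\hat g\mid X_1,\dots,X_L]=g\quad\text{almost surely}.
\end{equation}
Its expected variance is then $\E|\hat g-g|^2=\E|\hat g|^2-\E|g|^2$.

A bound on the expected cost alone would define a different problem. One could then run the exact pass with probability $k/n$, rescale it, and otherwise return zero. This amounts to dropping examples.

\section{Optimality of Bernoulli-CRS}\label{sec:bern}

Applied layer by layer, fixed-size Bernoulli-CRS computes
\begin{equation}\label{eq:alg}
y_0=v,\qquad y_l=M_ly_{l-1}+C_lX_l\tilde y_{l-1},\qquad \hat g=y_L,
\end{equation}
where $\tilde y_{l-1}$ is a fresh sample with budget $k_l$.

\begin{theorem}\label{thm:bern}
Assume Gaussian layers. Let $Z_1,\dots,Z_L$ be independent $\mathcal N(0,I_n)$ vectors, and define
\begin{equation}\label{eq:chain}
Y_0=v,\qquad Y_l=M_lY_{l-1}+N_{k_l}(Y_{l-1})\,C_lZ_l .
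\end{equation}
Every unbiased algorithm satisfies
\[
\E\,\Psi(\hat g)\ \ge\ \E\,\Psi(Y_L)\qquad\text{for every convex }\Psi:\R^n\to[0,\infty).
\]
Algorithm \eqref{eq:alg} is unbiased and its output has the law of $Y_L$. It therefore attains all of these bounds simultaneously.
\end{theorem}

We prove the theorem by generating a copy of the chain \eqref{eq:chain} from the columns that an arbitrary algorithm happened to read. The tool is a noisy observation of a layer that is defined only on small sets of columns.

Let $x_1,\dots,x_n$ be the columns of one layer. A \emph{$k$-local channel} is a family of probability densities $q_S(\,\cdot\mid x_S)$, one for each $S\subseteq[n]$ with $|S|\le k$, on a common $\sigma$-finite measure space. We require that $q_\emptyset>0$, that $q_S(z\mid\cdot)$ is bounded for each $z$, and that
\begin{equation}\label{eq:cons}
\E\big[q_S(z\mid x_S)\,\big|\,x_R\big]=q_R(z\mid x_R)\qquad\text{for all }R\subseteq S .
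\end{equation}
Its \emph{response} $\Gamma(z)$ is the matrix whose $i$th column is $\E[x_i\,q_{\{i\}}(z\mid x_i)]/q_\emptyset(z)$.

\begin{lemma}\label{lem:local}
For each layer $l$ and each $z_{<l}=(z_1,\dots,z_{l-1})$, fix a $k_l$-local channel $q^{l,z_{<l}}$ with response $\Gamma^{l,z_{<l}}$, depending measurably on $z_{<l}$. Run any algorithm, and let $S_l$ be the set of columns that it reads in layer $l$. After it stops, draw $Z_1,\dots,Z_L$ in turn, taking $Z_l$ from $q^{l,Z_{<l}}_{S_l}$ evaluated at those columns.
\begin{enumerate}
\item[(a)] The density of $Z=(Z_1,\dots,Z_L)$ is $\prod_l q_\emptyset^{l,z_{<l}}(z_l)$, whatever the algorithm.
\item[(b)] If the algorithm is unbiased, then $\E[\hat g\mid Z]=Y_L$, where $Y_0=v$ and
$Y_l=\big(M_l+C_l\Gamma^{l,Z_{<l}}(Z_l)\big)Y_{l-1}$.
\end{enumerate}
\end{lemma}

For Gaussian columns and a vector $b$ with $T_k(b)<1$, we use the channel
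\begin{equation}\label{eq:gauss}
q_S(\,\cdot\mid x_S)=\text{the density of }\ \mathcal N\Big(\sum_{i\in S}b_ix_i,\ (1-|b_S|^2)I_n\Big).
\end{equation}
Its response is $\Gamma(z)=zb^\top$. Taking $b$ close to $u/N_k(y)$ makes $\Gamma(z)y$ close to $N_k(y)z$, and Jensen's inequality finishes the proof. For this choice $|b|$ generally exceeds one, so \eqref{eq:gauss} would have negative variance on the full set of columns. An algorithm that respects its budget never reaches such a set. This is where the budget enters the bound.

\section{Optimality of Top-$k$ Selection}\label{sec:topk}

Top-$k$ backpropagation is \eqref{eq:alg} with $\tilde y_{l-1}$ replaced by the $k_l$ entries of $y_{l-1}$ that are largest in magnitude. The same channel, with a different vector $b$, shows that it is optimal once bias is allowed.

\begin{theorem}\label{thm:topk}
Assume Gaussian layers. Let $U_0=v$ and $U_l=M_lU_{l-1}+T_{k_l}(U_{l-1})\,C_lZ_l$, with $Z_l$ as in Theorem~\ref{thm:bern}. Every algorithm, biased or not, satisfies
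\[
\E|\hat g-g|^2\ \ge\ \E|g|^2-\E|U_L|^2 .
\]
Top-$k$ backpropagation attains equality.
\end{theorem}

\section{The Cost of Depth}\label{sec:depth}

For $Z\sim\mathcal N(0,I_n)$, $G\sim\mathcal N(0,1)$ and $0<\rho\le1$, let
\begin{equation}
\kappa_{n,k}=\frac{\E N_k(Z)^2}{n},\qquad \tau_{n,k}=\frac{\E T_k(Z)^2}{n},\qquad
\kappa(\rho)=1+\max_{t\ge0}\big\{(1-\rho)t^2-\E(t-|G|)_+^2\big\}.
\end{equation}

\begin{proposition}\label{prop:kappa}
For all $1\le k\le n$,
\[
\kappa_{n,k}\ge\kappa(k/n)\ge1+\tfrac{2\pi}{3}(1-k/n)^3,\qquad \tau_{n,k}\le1-\tfrac{\pi}{6}(1-k/n)^3 .
\]
The function $\kappa$ is continuous, and $\kappa(1-\varepsilon)=1+(\frac{2\pi}{3}+o(1))\varepsilon^3$ as $\varepsilon\to0$. If $k/n\to\rho\in(0,1)$, then $N_k(Z)^2/n\to\kappa(\rho)$ in probability and in mean.
\end{proposition}

\begin{corollary}\label{cor:depth}
Let $J_l=X_l/\sqrt n$ be Gaussian and $|v|=1$, so that $\E|g|^2=1$. Then
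\[
\min_{\text{unbiased}}\E|\hat g|^2=N_{k_1}(v)^2\prod_{l=2}^L\kappa_{n,k_l},\qquad
\min_{\text{all}}\E|\hat g-g|^2=1-T_{k_1}(v)^2\prod_{l=2}^L\tau_{n,k_l}.
\]
If $L\ge2$ and an unbiased algorithm has $\E|\hat g|^2\le A$, then the average of $1-k_l/n$ over $l=2,\dots,L$ is at most $\big(\ln A/(L-1)\big)^{1/3}$.
\end{corollary}

By Proposition~\ref{prop:kappa}, the order $L^{-1/3}$ is attained in the limit of large width. Evaluating the objective at $t=1.47$ gives $\kappa(1/2)>1.31$. With $50$ layers and half of the columns, every unbiased algorithm thus inflates the second moment by more than $5\cdot10^5$. The second formula shows what happens if bias is allowed: the explained fraction of $\E|g|^2$ decays exponentially.

The growth depends on the architecture. For residual layers $J_l=I+X_l/\sqrt{nL}$ and a common budget $k$, \eqref{eq:chain} gives $\E|Y_l|^2\le(1+\frac{n}{kL})\E|Y_{l-1}|^2$. The optimum is then at most $e^{n/k}|v|^2$ at every depth.

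\section{Bounded and Non-Gaussian Weights}\label{sec:univ}

Gaussian weights are unbounded, and our model does not reveal their column norms for free. One might suspect that the lower bound depends on these features. The next theorem shows that the growth rate does not.

\begin{theorem}\label{thm:univ}
Let $\xi$ have mean zero, variance one and a finite fourth moment, and let $\rho,\delta\in(0,1)$. There is $n_0$ such that the following holds for all $n\ge n_0$ and all $L\ge1$. Let $J_l=X_l/\sqrt n$, with i.i.d.\ entries of $X_l$ distributed as $\xi$. Let $v=n^{-1/2}(1,\dots,1)$ and $k_l=k=\lceil\rho n\rceil$. Then every unbiased algorithm satisfies
\[
\E|\hat g|^2\ge(1-\delta)^L\,\frac nk\,\kappa(\rho)^{L-1},
\]
and fixed-size Bernoulli-CRS satisfies
\[
\E|\hat g|^2\le(1+\delta)^L\,\frac nk\,\kappa(\rho)^{L-1}.
\]
\end{theorem}

Take $\xi=\pm1$. The weights are bounded and all columns of $J_l$ have norm one, so the norms carry no information. Use identity activations, zero input, zero biases and the loss $\langle v,\cdot\rangle$. Then the forward pass is zero, and $g$ is the gradient with respect to the first bias. This network meets the hypotheses of \cite[Theorem 1]{alhs}. By averaging, every unbiased algorithm has a fixed choice of signs on which its second moment is at least the bound above, although $\E|g|^2=1$.

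\section{Non-Linear Networks}\label{sec:net}

Consider a network with input $a_0\ne0$ and layers $h_l=W_l^\top a_{l-1}$, $a_l=\sigma(h_l)$, for $l=1,\dots,L+1$. The loss is $\ell(h_{L+1})$. With $D_l=\operatorname{diag}(\sigma'(h_l))$, backpropagation computes
\begin{equation}
d_{L+1}=\nabla\ell(h_{L+1}),\qquad d_l=D_lW_{l+1}d_{l+1}.
\end{equation}
The gradient of the first weight matrix is $a_0d_1^\top$. We give the algorithm the entire forward pass $\mathcal F=(h_1,\dots,h_{L+1})$ for free, and let it read at most $k$ columns of each of $W_2,\dots,W_{L+1}$.

The forward pass reveals one direction of each weight matrix, which can serve as a control variate. Starting from $\hat d_{L+1}=d_{L+1}$, compute
\begin{equation}\label{eq:net}
\hat d_l=D_l\Big(W_{l+1}\tilde y+\frac{\langle h_{l+1},\,y-\tilde y\rangle}{|a_l|^2}\,a_l\Big),\qquad y=\hat d_{l+1},
\end{equation}
omitting the second term if $a_l=0$. The correction costs $O(n)$ operations per layer.

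\begin{theorem}\label{thm:net}
Let the $n\times n$ matrices $W_l$ have i.i.d.\ $\mathcal N(0,s^2)$ entries.
\begin{enumerate}
\item[(a)] Among unbiased algorithms for $d_1$, the rule \eqref{eq:net} minimizes $\E[\Psi(\hat d_1)\mid\mathcal F]$ almost surely, for each convex $\Psi\ge0$.
\item[(b)] Let $\sigma$ be the ReLU with $\sigma'(0)=0$, let $s^2=2/n$, and let $\ell=\langle v,\cdot\rangle$ with $|v|=1$. Then $\E|d_1|^2=1$. If $k/n\to\rho/2$ with $\rho\in(0,1)$, every unbiased algorithm satisfies
\[
\E|\hat d_1|^2\ge(1-2/n)\,\big(\kappa(\rho)-o(1)\big)^{L-1},
\]
where the term $o(1)$ vanishes as $n\to\infty$ and does not depend on $L$.
\end{enumerate}
\end{theorem}

In part (b), about half of the units are inactive and can be skipped at no cost. The parameter $\rho$ is the budget as a fraction of the active units.

\paragraph{Minibatches.} Suppose that $m$ vectors $v_1,\dots,v_m$ pass through the same Gaussian layers of Section~\ref{sec:model} and share the budget. Let $V$ be the sum of their individual optimal second moments. Theorem~\ref{thm:bern}, applied to each output, bounds the total second moment of an unbiased algorithm below by $V$. Running \eqref{eq:alg} on one uniformly random example and scaling by $m$ gives $mV$. Thus the optimal exponential rate is the same for every fixed batch size. We do not claim that the minibatch rule of \cite{alhs} attains it.

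\paragraph{Convolutions.} Consider linear convolutional layers with stride one, circular padding and i.i.d.\ centered Gaussian kernels, and an output gradient that is constant across positions. Each layer then acts on the channels through the sum of its kernel taps, which is a Gaussian matrix. Reading a channel reveals one column of that matrix, together with independent residuals that can be included in $\omega$. Theorems~\ref{thm:bern} and~\ref{thm:topk} therefore apply to channel sampling as well, with $\hat g$ the spatial average of the estimate.

\section{Conclusion}

For Gaussian layers and one example, the two sampling rules analyzed in \cite{alhs} cannot be improved under a per-layer column budget: fixed-size Bernoulli-CRS is the best unbiased algorithm, and top-$k$ selection has the least mean square error. In the plain networks studied here, the exponential loss with depth is forced by the budget. An improvement must use something outside our model, such as structure in trained weights, information kept from earlier steps, or a different way of accessing the matrices. The exact optimum for minibatches, and for a budget pooled across layers, remains open.

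\appendix
\section*{Appendices}

\section{Properties of the Sampling Rule}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The function $(y,p)\mapsto\sum_iy_i^2/p_i$ is jointly convex. Hence $N_k^2$ is convex, even and homogeneous of degree two. The constraint $p_i\le1$ gives $N_k(y)\ge|y|$, and the choice $p_i=k/n$ gives the upper bound. It follows that $N_k$ is a norm.

For $t\ge0$ and any feasible $p$,
\[
\frac{y_i^2}{p_i}+t^2p_i\ \ge\ y_i^2+t^2-(t-|y_i|)_+^2 .
\]
Summing over $i$ and using $\sum_ip_i\le k$ gives
\[
\sum_i\frac{y_i^2}{p_i}\ \ge\ |y|^2+(n-k)t^2-\sum_i(t-|y_i|)_+^2 .
\]
Equality holds for $t=\lambda$ and the probabilities \eqref{eq:u}. This proves \eqref{eq:N2} and shows that $N_k(y)^2=\langle u,y\rangle=\sum_ip_iu_i^2$. Since $u_i^2=\lambda^2$ whenever $0<p_i<1$, and $\lambda^2\sum_ip_i=k\lambda^2$, we obtain \eqref{eq:N1}. The equation defining $\lambda$ gives $\lambda\le\|y\|_1/k$.

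For $|S|\le k$ we have $|u_S|^2\le k\lambda^2+\sum_i(y_i^2-\lambda^2)_+=N_k(y)^2$. Equality holds for $S=I$. Indeed, $I$ contains every index with $p_i=1$, contains none with $p_i=0$, and has size $k$ when $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Put $\varepsilon=1-k/n$. Taking expectations in \eqref{eq:N2} at a fixed $t$ gives $\kappa_{n,k}\ge\kappa(k/n)$. The density of $|G|$ is at most $c=\sqrt{2/\pi}$, so $\E(t-|G|)_+^2\le ct^3/3$. The choice $t=2\varepsilon/c$ gives $\kappa(1-\varepsilon)\ge1+\frac{2\pi}{3}\varepsilon^3$.

Each of the $n-k$ entries dropped by top-$k$ selection satisfies $Z_i^2\ge t^2-(t^2-Z_i^2)_+$. Hence
\[
\tau_{n,k}\le1-\varepsilon t^2+\E(t^2-G^2)_+\le1-\varepsilon t^2+2ct^3/3 .
\]
The choice $t=\varepsilon/c$ gives the bound on $\tau_{n,k}$.

The derivative of $\varepsilon t^2-\E(t-|G|)_+^2$ is $2t\big(\varepsilon-\E(1-|G|/t)_+\big)$, and the last expectation increases strictly from $0$ to $1$. So for $0<\varepsilon<1$ the maximizer is finite, and it tends to zero with $\varepsilon$. As $t\to0$ we have $\E(t-|G|)_+^2=(1+o(1))ct^3/3$, which gives the stated expansion. The function $\kappa$ is convex and finite on $(0,1)$, hence continuous there. The expansion gives continuity at $1$.

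Finally, let $k/n\to\rho\in(0,1)$. The maximizer in \eqref{eq:N2} is at most $\|Z\|_1/k$, so it lies in $[0,1/\rho]$ with probability tending to one. The functions $t\mapsto n^{-1}\sum_i(t-|Z_i|)_+^2$ are monotone and converge pointwise in probability to a continuous limit. They therefore converge uniformly on compact sets, and $N_k(Z)^2/n\to\kappa(\rho)$ in probability. The bound $N_k(Z)^2/n\le|Z|^2/k$ gives uniform integrability.
\end{proof}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:bern}: Bernoulli-CRS}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Call a set $A$ of columns \emph{admissible} if its part $A_l$ in layer $l$ has at most $k_l$ elements for every $l$. Subsets of admissible sets are admissible. Let $\mathbf S$ be the set read by the algorithm.

If a run reads exactly $A$, then changing columns outside $A$ does not change the run. Consequently, for any function $F$ of the transcript,
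\begin{equation}\label{eq:junta}
F\cdot\mathbf 1\{\mathbf S=A\}\ \text{ is a function of }(\omega,x_A).
\end{equation}

Fix $z=(z_1,\dots,z_L)$. This fixes the channel in every layer. For admissible $A$, define
\[
Q_A=\prod_{l=1}^Lq^{l,z_{<l}}_{A_l}(z_l\mid x_{A_l}),\qquad
\Delta_A=\sum_{R\subseteq A}(-1)^{|A\setminus R|}Q_R,\qquad
H=\sum_{A\text{ admissible}}\Delta_A .
\]
The function $H$ is bounded, but it may be negative.

By \eqref{eq:cons} and the independence of the columns, $\E[Q_R\mid x_A]=Q_{R\cap A}$ for admissible $R$ and $A$. If an admissible set $B$ contains a column $e\notin A$, the terms of $\E[\Delta_B\mid x_A]$ indexed by $R$ and $R\cup\{e\}$ cancel in pairs. If $B\subseteq A$, conditioning leaves $\Delta_B$ unchanged. M\"obius inversion now gives
\begin{equation}\label{eq:H}
\E[H\mid x_A]=\sum_{B\subseteq A}\Delta_B=Q_A\qquad\text{for every admissible }A.
\end{equation}
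By \eqref{eq:junta} and \eqref{eq:H}, every integrable function $F$ of the transcript satisfies
\begin{equation}\label{eq:FH}
\E[FQ_{\mathbf S}]=\sum_A\E\big[F\,\mathbf 1\{\mathbf S=A\}\,Q_A\big]=\sum_A\E\big[F\,\mathbf 1\{\mathbf S=A\}\,H\big]=\E[FH].
\end{equation}

By construction, $Q_{\mathbf S}$ is the conditional density of $Z$ at $z$ given $\omega$ and all the columns. Taking $F=1$ in \eqref{eq:FH} shows that the density of $Z$ at $z$ is $\E H=Q_\emptyset$. This proves (a).

Now take $F=\hat g$. Since $H$ depends only on the columns and the algorithm is unbiased,
\[
Q_\emptyset\,\E[\hat g\mid Z=z]=\E[\hat gH]=\E[gH]
\]
for almost every $z$. Expand
\[
g=\sum_{i_1,\dots,i_L}J_L^{(i_L)}\,(J_{L-1})_{i_L,i_{L-1}}\cdots(J_1)_{i_2,i_1}\,v_{i_1}.
\]
Each term depends on one column of each layer, and these columns form an admissible set $A$. By \eqref{eq:H}, we may replace $H$ by $Q_A$ when integrating that term. The expectation then factors over the layers. In layer $l$, suppressing the superscripts of the channel,
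\[
\E\big[J_l^{(i)}\,q_{\{i\}}(z_l\mid x_i)\big]=q_\emptyset(z_l)\,\big(M_l+C_l\Gamma(z_l)\big)^{(i)} .
\]
Summing the terms gives $\E[gH]=Q_\emptyset\,Y_L(z)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
We first check that \eqref{eq:gauss} is a $k$-local channel when $T_k(b)<1$. All its variances are positive, so its densities are bounded. Averaging over $x_{S\setminus R}$ adds $|b_{S\setminus R}|^2$ to the variance, which gives \eqref{eq:cons}. The density $q_\emptyset$ is standard Gaussian. For $S=\{i\}$, the column $x_i$ and the output are jointly Gaussian, and the conditional mean of $x_i$ given the output $z$ is $b_iz$. Thus $\Gamma(z)=zb^\top$.

Fix $\theta\in(0,1)$. In layer $l$, let $y=Y_{l-1}$ be the vector of Lemma~\ref{lem:local}(b), which is determined by $Z_{<l}$. Use the channel \eqref{eq:gauss} with
\[
b=\theta\,u/N_{k_l}(y),
\]
where $u$ is given by \eqref{eq:u}, and with $b=0$ if $y=0$. Lemma~\ref{lem:norm} gives $T_{k_l}(b)\le\theta$ and $\langle b,y\rangle=\theta N_{k_l}(y)$. By Lemma~\ref{lem:local}, the vectors $Z_l$ are independent standard Gaussians and $\E[\hat g\mid Z]=Y_L^\theta$, where
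\[
Y_0^\theta=v,\qquad Y_l^\theta=M_lY_{l-1}^\theta+\theta\,N_{k_l}(Y_{l-1}^\theta)\,C_lZ_l .
\]
Jensen's inequality gives $\E\Psi(\hat g)\ge\E\Psi(Y_L^\theta)$. The right side depends only on the law of $Z$, which is the same for all $\theta$. For fixed $Z$, the vector $Y_L^\theta$ is continuous in $\theta$. Letting $\theta\to1$ and applying Fatou's lemma proves the lower bound.

Algorithm \eqref{eq:alg} is unbiased because $\E[\tilde y_{l-1}\mid y_{l-1},X_1,\dots,X_L]=y_{l-1}$. The matrix $X_l$ is independent of $(y_{l-1},\tilde y_{l-1})$, and $|\tilde y_{l-1}|=N_{k_l}(y_{l-1})$. Given the past, $X_l\tilde y_{l-1}$ therefore has the law of $N_{k_l}(y_{l-1})Z_l$. So $(y_l)$ has the law of the chain \eqref{eq:chain}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:topk}: Top-$k$ Selection}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
Let $P_l$ be the coordinate projection onto $S_l$. By \eqref{eq:junta}, given the transcript, the unread columns are still independent and centered. Since $g$ is multilinear in the layers, its conditional mean given the transcript is
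\[
\bar g=(M_L+C_LX_LP_L)\cdots(M_1+C_1X_1P_1)\,v .
\]
Hence $\E|\hat g-g|^2\ge\E|g|^2-\E|\bar g|^2$, with equality if $\hat g=\bar g$.

Fix $\theta\in(1/2,1)$ and define
\[
U_0^\theta=v,\qquad U_l^\theta=M_lU_{l-1}^\theta+\theta^{-1}T_{k_l}(U_{l-1}^\theta)\,C_lZ_l ,
\]
where $Z_l$ is drawn as in Lemma~\ref{lem:local}, from the channel \eqref{eq:gauss} with $b=\theta U_{l-1}^\theta/T_{k_l}(U_{l-1}^\theta)$. We take $b=0$ if $U^\theta_{l-1}=0$. By part (a) of that lemma, the $Z_l$ are independent standard Gaussians.

Given the transcript and $Z_{<l}$, the mean of $Z_l$ is $X_lP_lb$, so the mean of $U_l^\theta$ is $(M_l+C_lX_lP_l)U_{l-1}^\theta$. Iterating shows that the mean of $U_L^\theta$ given the transcript is $\bar g$. Therefore $\E|\bar g|^2\le\E|U_L^\theta|^2$. Since $|U_L^\theta|$ is at most a constant times $\prod_l(1+|Z_l|)$, dominated convergence as $\theta\to1$ gives $\E|\bar g|^2\le\E|U_L|^2$.

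The output of top-$k$ backpropagation is its own $\bar g$. Its selection in layer $l$ is independent of $X_l$ and has norm $T_{k_l}(y_{l-1})$, so this output has the law of $U_L$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:depth}: The Cost of Depth}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Here $Y_l=N_{k_l}(Y_{l-1})Z_l/\sqrt n$. By homogeneity and independence,
\[
\E|Y_L|^2=N_{k_1}(v)^2\prod_{l\ge2}\kappa_{n,k_l}.
\]
The same computation applies to $U_L$, and Theorems~\ref{thm:bern} and~\ref{thm:topk} give the two formulas. With independent coins, $|\tilde y|$ is random but $\E[|\tilde y|^2\mid y]=N_k(y)^2$, so the second moment is unchanged.

Put $\varepsilon_l=1-k_l/n$. For $x\in[0,1]$, concavity gives $\ln(1+\frac{2\pi}3x)\ge x\ln(1+\frac{2\pi}3)\ge x$. Since $N_{k_1}(v)\ge1$, Proposition~\ref{prop:kappa} yields $\ln A\ge\sum_{l\ge2}\varepsilon_l^3$. The last claim follows from the convexity of $x^3$ on $[0,1]$.
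\end{proof}

\subsection{Proofs for Section~\ref{sec:univ}: Non-Gaussian Weights}

Throughout, $\kappa=\kappa(\rho)$ and $N=N_k$. By Lemma~\ref{lem:norm}, $N(y)\le\rho^{-1/2}|y|$. Also $N(v)^2=n/k$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:univ}]
Fix $0<\gamma<\sqrt\rho/8$. We build a local channel that imitates \eqref{eq:gauss}, one row at a time.

\medskip\noindent\textbf{Step 1: a smooth quantizer.}
We claim that there are a finite set $\mathcal Z$, a number $\eta>0$ and real trigonometric polynomials
\[
K_z(t)=\sum_\nu c_{z,\nu}e^{\ii\nu t}\ \ge\ \eta\quad(z\in\mathcal Z),\qquad \sum_zK_z(t)=1,
\]
with the following property. If $G\sim\mathcal N(0,1)$ and $\Pr(\zeta=z\mid G)=K_z(G)$, then $\mu(z)=\E[G\mid\zeta=z]$ satisfies $\E(G-\mu(\zeta))^2\le\gamma^2$.

To see this, cut $[-\Lambda,\Lambda)$ into intervals of length $h$, indexed by $\mathcal Z$, with midpoints $t_z$. Let $K_z^0$ be their indicators, extended with period $2\Lambda$. For large $\Lambda$ and small $h$,
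\[
\sum_z\E\big[K_z^0(G)(G-t_z)^2\big]\le h^2+4\,\E\big[G^2\mathbf 1\{|G|\ge\Lambda\}\big]<\gamma^2 .
\]
Let $K_z$ be $\eta$ plus $1-|\mathcal Z|\eta$ times a Fej\'er mean of $K_z^0$. Fej\'er means are nonnegative, preserve the identity $\sum_zK_z^0=1$, and converge almost everywhere. By dominated convergence, the left side stays below $\gamma^2$ when their order is large and $\eta$ is small. Replacing $t_z$ by the conditional mean $\mu(z)$ can only reduce the error. This proves the claim.

\medskip\noindent\textbf{Step 2: a local channel.}
Let $\varphi$ be the characteristic function of $\xi$. Let $b\in\R^n$ satisfy $T_k(b)\le1$ and $\|b\|_\infty\le\alpha$, where $\alpha>0$ will be small. For one row $(\xi_1,\dots,\xi_n)$ and $|S|\le k$, define
\[
\psi_S(z\mid\xi_S)=\sum_\nu c_{z,\nu}\,e^{-\nu^2/2}\prod_{i\in S}\frac{e^{\ii\nu b_i\xi_i}}{\varphi(\nu b_i)} .
\]
There are finitely many frequencies $\nu$, so the denominators are nonzero for small $\alpha$. The function is bounded, and it is real because the terms $\nu$ and $-\nu$ are conjugate. Its sum over $z$ is one, because $\sum_zc_{z,\nu}=\mathbf 1\{\nu=0\}$. Each factor in the product has mean one, which gives \eqref{eq:cons}. Moreover, $\psi_\emptyset(z)=\E K_z(G)=\Pr(\zeta=z)\ge\eta$.

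In this step $o(1)$ refers to $\alpha\to0$, uniformly in $n,b,S,z$ and the row. Since $\log\varphi(s)=-s^2/2+o(s^2)$ and $|b_S|\le1$,
\[
\prod_{i\in S}\varphi(\nu b_i)^{-1}=e^{\nu^2|b_S|^2/2}\,(1+o(1)).
\]
It follows that
\[
\psi_S(z\mid\xi_S)=\E_G\,K_z\Big(\sum_{i\in S}b_i\xi_i+\sqrt{1-|b_S|^2}\;G\Big)+o(1)\ \ge\ \eta-o(1).
\]
Next, $\E[\xi e^{\ii s\xi}]/\varphi(s)=\ii s+o(s)$. Gaussian integration by parts gives
\[
\E\big[\xi_i\,\psi_{\{i\}}(z\mid\xi_i)\big]
=b_i\big(\E K_z'(G)+o(1)\big)
=b_i\big(\E[GK_z(G)]+o(1)\big)
=b_i\,\psi_\emptyset(z)\big(\mu(z)+o(1)\big).
\]
Fix $\alpha$ so small that every $\psi_S$ is nonnegative and the last error term is at most $\gamma$ in absolute value. This choice does not depend on $n$.

The rows of a layer are independent. The product of $\psi_S$ over the $n$ rows is therefore a $k$-local channel with values in $\mathcal Z^n$. Its response satisfies
\begin{equation}\label{eq:resp}
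\Gamma(z)_{r,i}=b_i\big(\mu(z_r)+e_{r,i}\big),\qquad|e_{r,i}|\le\gamma .
\end{equation}

\medskip\noindent\textbf{Step 3: iteration.}
Take $n$ so large that $k\ge\alpha^{-2}$. Call $y\ne0$ \emph{flat} if $\|y\|_\infty\le\alpha N(y)$. For flat $y$, set $b=u/N(y)$. Lemma~\ref{lem:norm} gives $T_k(b)\le1$ and $\lambda\le N(y)/\sqrt k$, so $\|b\|_\infty\le\alpha$. For all other $y$, set $b=0$.

Apply Lemma~\ref{lem:local}, using in layer $l$ the channel of Step 2 for $y=Y_{l-1}$. The density $q_\emptyset$ does not depend on $b$. Hence the $Z_l$ are independent, and their coordinates are i.i.d.\ copies of $\zeta$. Also $\E|\hat g|^2\ge\E|Y_L|^2$.

If $y=Y_{l-1}$ is flat, the numbers $b_iy_i$ are nonnegative and sum to $N(y)$. By \eqref{eq:resp},
\begin{equation}\label{eq:step}
Y_l=\frac{N(Y_{l-1})}{\sqrt n}\,\big(\mu(Z_l)+e\big),\qquad\|e\|_\infty\le\gamma,
\end{equation}
where $\mu$ acts on each coordinate. Let $\mathcal E_l$ be the event that
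\[
N(\mu(Z_l))\ge\big(\sqrt\kappa-3\gamma/\sqrt\rho\big)\sqrt n\qquad\text{and}\qquad|\mu(Z_l)|\ge(1-3\gamma)\sqrt n .
\]
These events are independent and have a common probability $\pi_n$. By Step 1 and the law of large numbers, $\mu(Z_l)$ can be coupled to a standard Gaussian vector so that their distance is at most $2\gamma\sqrt n$ with probability tending to one. Proposition~\ref{prop:kappa} and the triangle inequality then give $\pi_n\to1$.

If $Y_{l-1}$ is flat and $\mathcal E_l$ holds, then \eqref{eq:step} gives
\[
N(Y_l)\ge\big(\sqrt\kappa-4\gamma/\sqrt\rho\big)N(Y_{l-1}),\qquad |Y_l|\ge(1-4\gamma)N(Y_{l-1}).
\]
In particular $N(Y_l)\ge N(Y_{l-1})/2$. On the other hand,
\[
\|Y_l\|_\infty\le n^{-1/2}\big(\max_z|\mu(z)|+\gamma\big)N(Y_{l-1}).
\]
So $Y_l$ is flat once $n$ exceeds a threshold that does not depend on $l$. The vector $v$ is flat as well. Restricting to the event $\bigcap_l\mathcal E_l$, we conclude that
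\[
\E|\hat g|^2\ \ge\ \pi_n^L\,(1-4\gamma)^2\big(\sqrt\kappa-4\gamma/\sqrt\rho\big)^{2(L-1)}\,\frac nk .
\]
Choosing $\gamma$ small and then $n$ large proves the bound for all $L$ at once.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:univ}]
Let $c_l=\tilde y_{l-1}$ be the sampled vector fed to layer $l$. Put $A_l=\E|c_l|^2$ and $B_l=\E\|c_l\|_4^2$. Then
\[
A_1=n/k,\qquad \E|\hat g|^2=A_L,\qquad A_{l+1}=\E N(J_lc_l)^2\ge A_l .
\]

Fix $\gamma>0$. There is $\beta>0$ such that, for every unit vector $c$ with $\|c\|_4\le\beta$, the law of $\sum_ic_i\xi_i$ is within $2$-Wasserstein distance $\gamma$ of $\mathcal N(0,1)$. This follows from Lindeberg's theorem, because weak convergence together with equal second moments implies convergence in that distance. For such $c$, coupling the rows with Gaussians gives
\[
\E N(J_lc)^2\le\big(\sqrt{\kappa_{n,k}}+\gamma/\sqrt\rho\big)^2\le(1+\delta/2)\kappa
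\]
when $\gamma$ is small and $n$ is large. For any other unit vector, $\E N(J_lc)^2\le\rho^{-1}\le\rho^{-1}\beta^{-2}\|c\|_4^2$. By homogeneity,
\begin{equation}\label{eq:rec}
A_{l+1}\le(1+\delta/2)\kappa A_l+\rho^{-1}\beta^{-2}B_l .
\end{equation}

Since $\lambda\le\|y\|_1/k$, H\"older's inequality gives
\[
\|\tilde y\|_4^4\le\|y\|_4^4+k\lambda^4\le(1+\rho^{-3})\|y\|_4^4 .
\]
For fixed $c$ we also have $\E\|J_lc\|_4^4\le\max(3,\E\xi^4)\,|c|^4/n$. Therefore $B_{l+1}\le Cn^{-1/2}A_l\le Cn^{-1/2}A_{l+1}$, where $C$ depends only on $\rho$ and $\E\xi^4$. The bound $B_1\le Cn^{-1/2}A_1$ holds too, because $\|v\|_4^2=n^{-1/2}$. For large $n$, \eqref{eq:rec} now gives $A_{l+1}\le(1+\delta)\kappa A_l$ for every $l$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:net}: Non-Linear Networks}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
(a) Let $\Pi_l$ be the orthogonal projection onto the span of $a_l$, and let $\Pi_l^\perp=I-\Pi_l$. The matrix $\Pi_lW_{l+1}=a_lh_{l+1}^\top/|a_l|^2$, interpreted as zero if $a_l=0$, is determined by $\mathcal F$.

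Given $W_1,\dots,W_l$, the matrices $\Pi_lW_{l+1}$ and $\Pi_l^\perp W_{l+1}$ are independent. The rest of the forward pass depends on $W_{l+1}$ only through the first of them. Let $X'_{l+1}$ be auxiliary independent standard Gaussian matrices, and put $X_{l+1}=s^{-1}\Pi_l^\perp W_{l+1}+\Pi_lX'_{l+1}$. Conditioning successively on the layers shows that the $X_{l+1}$ are standard Gaussian, independent of one another and of $\mathcal F$. Moreover,
\[
D_lW_{l+1}=D_l\Pi_lW_{l+1}+sD_l\Pi_l^\perp X_{l+1}.
\]

Given $\mathcal F$, this is the Gaussian model of Section~\ref{sec:model}, with $M=D_l\Pi_lW_{l+1}$, $C=sD_l\Pi_l^\perp$ and the layers in reverse order. A column of $W_{l+1}$ can be computed from $\mathcal F$ and the same column of $X_{l+1}$. By the tower property, an algorithm that is unbiased given the weights is also unbiased given $\mathcal F$ and the $X_{l+1}$. Theorem~\ref{thm:bern} thus applies conditionally on $\mathcal F$, and its optimal algorithm \eqref{eq:alg} is exactly \eqref{eq:net}.

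(b) Fix a coordinate $i$, and let $t_1=D_1e_i$ and $t_l=D_lW_l^\top t_{l-1}$. Then $(d_1)_i=\langle v,W_{L+1}^\top t_L\rangle$ and $\E|t_1|^2=1/2$. Given the earlier layers, a coordinate of $t_l$ has the form $\mathbf 1\{\langle w,a_{l-1}\rangle>0\}\langle w,t_{l-1}\rangle$, where $w$ is a column of $W_l$. If $a_{l-1}\ne0$, the symmetry $w\mapsto-w$ shows that its second moment is $|t_{l-1}|^2/n$. If $a_{l-1}=0$, then $t_{l-1}=t_l=0$. Hence $\E|t_L|^2=1/2$, so $\E(d_1)_i^2=1/n$ and $\E|d_1|^2=1$.

For the lower bound, condition on $\mathcal F$ and consider the chain \eqref{eq:chain}. For any norm, any fixed vector $w$ and any symmetric random vector $V$, convexity gives $\E\|w+V\|^2\ge\E\|V\|^2$. We may therefore discard the term $MY$ at each step of the estimate.

Let $j_l$ be the number of active units in layer $l$, and extend $\kappa$ by $\kappa(r)=1$ for $r\ge1$. If $j_l\ge1$, the triangle inequality, Lemma~\ref{lem:norm} and Proposition~\ref{prop:kappa} in dimension $j_l$ give
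\[
\big(\E N_k(D_l\Pi_l^\perp Z)^2\big)^{1/2}\ \ge\ \sqrt{j_l\,\kappa(k/j_l)}-\sqrt{n/k}.
\]
For the last product we use $\E|D_1\Pi_1^\perp Z|^2\ge(j_1-1)_+$. Define
\[
f(0)=0,\qquad f(j)=\frac2n\Big(\sqrt{j\,\kappa(k/j)}-\sqrt{n/k}\Big)_+^2\quad(j\ge1).
\]
Since $N_k(v)\ge1$, part (a) yields
\[
\E\big[|\hat d_1|^2\,\big|\,\mathcal F\big]\ \ge\ \frac2n(j_1-1)_+\prod_{l=2}^Lf(j_l).
\]

Given the earlier layers, $j_l$ is $\mathrm{Binomial}(n,1/2)$ unless $a_{l-1}=0$. In that case an earlier factor of the product is already zero. The expectation of the right side is therefore at least $(1-2/n)(\E f(j))^{L-1}$, where $j\sim\mathrm{Binomial}(n,1/2)$. Finally, $f(j)\to\kappa(\rho)$ in probability, so Fatou's lemma gives $\E f(j)\ge\kappa(\rho)-o(1)$.
\end{proof}

\end{document}
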